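# The Limits of Kernel Ridge Regression via Partitioning in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partitioning the input space and fitting Kernel Ridge Regression (KRR) in each cell can lower the approximation error. We determine by how much, for uniform data on the sphere in $\mathbb R^d$. Suppose that the target has energy $w_k$ in degree $k$, that there are $n=e^{(R+o(1))d}$ samples, and that a cell holds about $N$ of them, with $d^\ell\ll N\ll d^{\ell+1}$. Over all partitions and kernels chosen without the labels, and all penalties, the least generalization error converges to
$$\sum_k w_k\,\mathbb P\big(\mathrm{Bin}(k,e^{-2R})>\ell\big).$$
In particular, with subexponentially many samples, partitioning is no better than discarding all but $N$ of them. The lower bound comes from an inequality that holds for every distribution on the sphere, with constants independent of $d$. Partitions that depend on the target obey a different law. Constant fits on Voronoi cells with separated centers capture degree $k\ge2$ of a Gaussian target at the sharp threshold $\log m\asymp d^{1-1/k}$, where $m$ is the number of cells.

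## 1 Introduction

KRR is expensive on large samples, since training solves a linear system of size $n$ and every prediction evaluates the kernel $n$ times. A common remedy is to cluster the covariates, fit one estimator per cell, and answer each query with the estimator of its cell. Both costs are then governed by the cell size.

Tandon, Si, Ravikumar and Dhillon [1] argued that this divide-and-conquer (DC) estimator also has a statistical advantage. Their Theorem 4 shows that, with suitable penalties, its approximation error is at most that of KRR on the whole data. Under a goodness condition on the partition, the estimation errors are of the same order. The theorem does not say how large the gain is, how many cells it takes, or whether another partition would do better than k-means.

We answer these questions in high dimension, with three results.

1. **A reduction for every distribution (Theorem 1).** Consider any $m$ measurable cells, each carrying an arbitrary function space of dimension $N$. Their average approximation error is matched, up to $\varepsilon$, by the polynomial kernel of degree $\ell$ on $m\exp(O(N^{1/(\ell+1)}))$ Voronoi cells. The exponent is optimal.

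2. **The exact error of label-free partitions (Theorems 2 and 3).** For uniform data, the optimal error is the binomial tail displayed in the abstract. Optimal k-means cells attain the corresponding approximation error. For rotation-invariant procedures the result holds target by target.

3. **The exact error of target-dependent centers (Theorem 4).** Let separated Voronoi centers be chosen with knowledge of a Gaussian target. If $k\ge2$ and $d^{1-1/k}\ll\log m\ll d^{1-1/(k+1)}$, constant fits recover the degrees up to $k$ and nothing more.

For example, take $n=d^{5/2}$ samples and a target of pure degree two. Whole KRR has vanishing error. Split the data into $d$ equal clusters by any rotation-invariant rule that ignores the labels, and the DC-estimator is asymptotically no better than predicting zero.

### 1.1 Related Work

Later analyses of partitioned kernel methods treat Gaussian kernels [2, 3], direct sums of local kernels [4], partitions of feature space [5] and local Gaussian processes [6]. They give conditions under which partitioning retains a known rate. Mücke [4] remarks that lower bounds for more than one cell are missing in her setting. We know of no earlier lower bound that is sharp over all partitions and kernels.

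For a single cell, Ghorbani, Mei, Misiakiewicz and Montanari [7] proved that KRR with $d^\ell\ll n\ll d^{\ell+1}$ learns the degrees up to $\ell$ and no others; see [8] for recent work on other kernels. Theorem 3 replaces $n$ in this barrier by the cell size and finds the exact correction for exponentially many cells. The eigenvalue-tail bound of Micchelli and Wahba [9] applies to piecewise spaces only through their total dimension, so it cannot separate DC from whole KRR. Boix-Adserà and Rigollet [10] obtain separations between mixtures of experts from the fact that sets of large measure have covariances of high rank. De, Nadimpalli and Servedio [11] showed that approximating a ball in Gaussian measure takes $\exp(\Theta(\sqrt d))$ halfspaces; see also [12]. That is the exponent of Theorem 4 at $k=2$.

Several of our tools are borrowed. Lemma 1 is a reading of the optimality condition for mixture likelihoods [13] and for rate-distortion theory [14], and it is close in purpose to Eldan's measure decompositions [15]. Expansions of a kernel about a center appear in the improved fast Gauss transform [16] and in Subag's analysis of spin glasses on spherical bands [17]. Lemma 4 adapts the leave-one-out argument of Forster and Warmuth [18]. Theorem 4 uses Poisson sampling in the manner of [19] and standard softmax calculus [20].

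Sections 2 and 3 fix the setting. Section 4 states the finite-sample bounds, and Section 5 derives the theorems from them. The appendix contains all proofs.

## 2 Preliminaries and Problem Setup

**Regression model.** The covariates $x_1,\dots,x_n$ are i.i.d. from a distribution $\mathcal P$ on the unit sphere $\mathbb S\subset\mathbb R^d$. The responses are $y_j=f^*(x_j)+\eta_j$. The noise is i.i.d., independent of everything else, with mean zero and fixed variance $\sigma^2>0$. We write $\|\cdot\|$ for the norm of $L_2(\mathcal P)$, $|\cdot|$ for the Euclidean norm, and $\tau$ for the uniform distribution on $\mathbb S$. The generalization error is $\mathrm{Err}(\hat f)=\|\hat f-f^*\|^2$. Limits are taken as $d\to\infty$, and $a\ll b$ means $a/b\to0$.

**Spectral weights.** Fix $w_k\ge0$, not depending on $d$, with $\sum_{k\ge0} w_k=1$. Put
$$K_w(x,x')=\sum_k w_k\langle x,x'\rangle^k,\qquad \bar w_q=\sum_{k>q}w_k .$$
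The Gaussian, Laplace and Matérn kernels have this form on $\mathbb S$. For a fixed integer $\ell\ge0$, define
$$\psi_\ell(r)=\sum_k w_k\,\mathbb P\big(\mathrm{Bin}(k,r)>\ell\big),\qquad 0\le r\le1 .$$
This function is continuous and nondecreasing, with $\psi_\ell(1)=\bar w_\ell$. For the kernel $e^{-\gamma|x-x'|^2}$ it equals $\mathbb P(\mathrm{Poisson}(2\gamma r)>\ell)$.

**Quantization error.** For a finite set $U\subset\mathbb S$, let $r_U(x)=\min_{u\in U}(1-\langle x,u\rangle^2)$, and define
$$Q_\ell(m)=\min_{1\le|U|\le m}\int\psi_\ell(r_U)\,d\mathcal P .$$
The minimum exists by compactness.

**Partition-specific notation.** A partition consists of measurable cells $C_1,\dots,C_m$ of any shape. Cell $C_i$ has mass $p_i$ and contains $n_i$ samples. We set $D_\ell=\binom{d+\ell}{\ell}$.

## 3 The DC-estimator and Partition Schemes

On $C_i$, the DC-estimator $\hat f_C$ of [1] equals the minimizer of
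$$\frac1{n_i}\sum_{j:\,x_j\in C_i}(y_j-f(x_j))^2+\lambda_i\|f\|_{\mathcal H}^2 .$$
Here $\mathcal H\subset L_2(\mathcal P)$ is the reproducing kernel Hilbert space of a kernel $K$, which may vary with the cell. On cells without samples, $\hat f_C=0$.

**Definition 1.** A *scheme* is a partition together with a finite-dimensional space $V_i$ of square-integrable functions on each cell. Writing $V=\bigoplus_iV_i$, its *load* and *approximation error* are
$$N(V)=\sum_ip_i\dim V_i,\qquad \mathrm{App}(V)=\inf_{g\in V}\|f^*-g\|^2 .$$

The scheme of a DC-estimator has $V_i=\mathrm{span}\{K(x_j,\cdot):x_j\in C_i\}$. By the representer theorem,
$$\mathrm{Err}(\hat f_C)\ge\mathrm{App}(V),\qquad N(V)\le\sum_ip_in_i. \tag{1}$$
The last sum is the mean number of kernel evaluations per prediction. Inequality (1) holds however the penalties are tuned, including by cross-validation.

The *degree-$\ell$ scheme* on a partition takes every $V_i$ to be the polynomials of degree at most $\ell$. This is the space of the kernel $(1+\langle x,x'\rangle)^\ell$, and its load is at most $D_\ell$.

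## 4 Generalization Error of Partition Schemes

### 4.1 Assumptions

We consider two alternative models for the target.

**Assumption A (random target).** The function $f^*$ is random and independent of the covariates, with $\mathbb E f^*(x)f^*(x')=K_w(x,x')$. A random scheme is called *label-free* if it is independent of $f^*$.

Any rule that sees only the covariates is label-free. The basic example of a random target is the Gaussian process
$$f^*=\sum_k\sqrt{w_k}\,f_k,\qquad f_k(x)=\langle W_k,x^{\otimes k}\rangle, \tag{2}$$
where the tensors $W_k$ have independent standard normal entries. For a fixed scheme, let $\mathsf A(V)=\mathbb E\,\mathrm{App}(V)$ under Assumption A. This number depends on the law of $f^*$ only through $K_w$.

**Assumption B (fixed target).** We have $\mathcal P=\tau$, and $f^*$ is any function whose component in the spherical harmonics of degree $k$ has squared norm $w_k$. A random scheme is called *label-free* if its law is rotation invariant.

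With rotation-invariant kernels and randomly chosen samples as seeds, Assumption B covers both k-means and kernel k-means, the two methods used in [1].

### 4.2 Covariance Control

An arbitrary cell can have a very uneven spectrum. We handle this by writing its distribution as a mixture of components with small spread in every direction. Put $\phi_c(x)=e^{-t|x-c|^2/2}$.

**Lemma 1 (Sub-Gaussian Decomposition).** Let $\nu$ be a distribution on $\mathbb S$ and let $t>0$. There is a distribution $\pi$ on the closed unit ball with the following property. Set $Z=\int\phi_c\,\pi(dc)$ and $\nu_c=(\phi_c/Z)\,\nu$. Then $\nu=\int\nu_c\,\pi(dc)$, and for $\pi$-almost every $c$, $\nu_c$ is a probability measure satisfying
$$\int e^{\langle\theta,x-c\rangle}\,\nu_c(dx)\le e^{|\theta|^2/(2t)}\qquad\text{for all }\theta\in\mathbb R^d. \tag{3}$$

### 4.3 Bounds on the Approximation and Estimation Errors

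The next three lemmas hold for every $\mathcal P$ and every $d$.

**Lemma 2 (Approximation Lower Bound).** For every scheme with at most $m$ cells, every $t>0$ and every integer $q\ge1$,
$$\mathsf A(V)\ \ge\ Q_\ell\big(m\lceil e^{3t}\rceil\big)-\bar w_q-e^{-t}-\sqrt{2N(V)\,(2q^2/t)^{\ell+1}} .$$

**Lemma 3 (Approximation Upper Bound).** Give each cell a center $c_i=a_iu_i$, with $|a_i|\le1$ and $u_i\in\mathbb S$. For $x\in C_i$, put $c(x)=c_i$ and $r(x)=1-\langle x,u_i\rangle^2$. Then $r(x)\le|x-c(x)|^2$, and for every integer $q\ge1$ the degree-$\ell$ scheme satisfies
$$\mathsf A(V)\le\int\psi_\ell(r)\,d\mathcal P+\bar w_q+q^22^q\int\big(|x-c(x)|^2-r(x)\big)\,d\mathcal P .$$

**Lemma 4 (Estimation Loss).** Let $f^*$ be random and independent of the covariates. Suppose that its kernel $K_*(x,x')=\mathbb Ef^*(x)f^*(x')$ has $K_*(x,x)=1$. Fix a scheme $V$. The DC-estimator on its partition, with kernel $K_*$ and penalties $\lambda_i=\sigma^2/n_i$, satisfies
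$$\mathbb E\,\mathrm{Err}(\hat f_C)\le\mathbb E\,\mathrm{App}(V)+3(1+\sigma^2)\sqrt{\dim V/(n+1)} .$$

## 5 Bounds under Specific Cases

### 5.1 Arbitrary covariates: reduction to Voronoi cells

**Theorem 1.** For every $\varepsilon>0$ there is a constant $C=C(w,\ell,\varepsilon)$ such that the following holds for all $d$ and $\mathcal P$. Let $V$ be a scheme with $m$ cells and load at most $N$, where $N\ge1$. Then there is a Voronoi partition with at most
$$m\exp\big(CN^{1/(\ell+1)}\big)$$
cells whose degree-$\ell$ scheme $V'$ satisfies $\mathsf A(V')\le\mathsf A(V)+\varepsilon$.

The exponent is optimal when $\varepsilon<w_{\ell+1}$. One cell with polynomials of degree $\ell+1$ has load $O(d^{\ell+1})$ and error at most $\bar w_{\ell+1}$. By the next theorem, matching this with degree $\ell$ under $\tau$ takes $e^{\Omega(d)}$ cells.

### 5.2 Uniform covariates: label-free partitions

In this subsection $\mathcal P=\tau$, $R\in[0,\infty)$, and either Assumption A or Assumption B holds.

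**Theorem 2 (Approximation Error).** Let $(\log m)/d\to R$.

(a) Every label-free scheme with at most $m$ cells and $\mathbb EN(V)\ll d^{\ell+1}$ satisfies
$$\liminf\ \mathbb E\,\mathrm{App}(V)\ge\psi_\ell(e^{-2R}).$$

(b) Suppose that a label-free partition with at most $m$ cells has centers in the unit ball whose k-means cost $\mathbb E\int|x-c(x)|^2d\tau$ tends to $e^{-2R}$. Then its degree-$\ell$ scheme satisfies $\mathbb E\,\mathrm{App}(V)\to\psi_\ell(e^{-2R})$. This limiting cost is the least possible, and the Voronoi cells of $m$ independent uniform points attain it.

For the polynomial kernel, the largest possible gain over a single cell is therefore $\psi_\ell(1)-\psi_\ell(m^{-2/d})+o(1)$. It vanishes unless $m$ is exponential in $d$.

This limits what Theorem 4 of [1] can deliver. That theorem controls the estimation error by assuming $g(\lambda)=\sum_iS_i(\lambda p_i)/S(\lambda)=O(1)$, where $S_i$ and $S$ are the local and global effective dimensions. For the kernel $(1+\langle x,x'\rangle)^\ell$, the conditional covariance of every cell has an eigenvalue at least $1$. So $S_i(\lambda p_i)\ge1/2$ for $\lambda\le1$, and $m$ cells of positive mass give $g(\lambda)\ge m/(2D_\ell)$. Thus even $g(\lambda)\le e^{o(d)}$ forces the gain to vanish.

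Part (a) also bounds the penalized approximation error of [1] for any kernel, with $\sum_ip_iS_i(\lambda_ip_i)$ in place of the load. Indeed, population KRR on $C_i$ applies to $f^*$ an operator $0\preceq B_i\preceq I$ of trace $S_i(\lambda_ip_i)$. Let $V_i$ be spanned by its eigenfunctions with eigenvalue above $\varepsilon$. Then $\dim V_i\le S_i(\lambda_ip_i)/\varepsilon$, and the penalized error is at least $(1-\varepsilon)^2\mathrm{App}(V)$.

**Theorem 3 (Generalization Error).** Let $(\log n)/d\to R$, $N\le n$ and $d^\ell\ll N\ll d^{\ell+1}$. Then
$$\inf\ \mathbb E\,\mathrm{Err}(\hat f_C)\ \longrightarrow\ \psi_\ell(e^{-2R})=\sum_kw_k\,\mathbb P\big(\mathrm{Bin}(k,e^{-2R})>\ell\big).$$
The infimum is over all DC-estimators whose scheme is label-free and for which $\mathbb E\sum_ip_in_i\le N$.

When $R=0$, the limit is $\bar w_\ell$. By Lemma 4 with one cell, KRR on just $N$ samples achieves the same error. The same lemma shows that whole KRR has error at most $\bar w_k+o(1)$ whenever $n\gg d^k$.

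When $R>0$ and $\bar w_\ell>0$, partitioning is strictly better than subsampling and strictly worse than whole KRR, whose error vanishes. For $w_1=1$ and $\ell=0$, the limit is Shannon's Gaussian distortion $e^{-2R}$. For $w_{\ell+1}=1$, it is the classical piecewise-polynomial rate $n^{-2(\ell+1)/d}$, with leading constant one.

### 5.3 Uniform covariates: target-dependent centers

If arbitrary cells may depend on $f^*$, its level sets make the problem trivial. We therefore keep the Voronoi shape and require separated centers. Let $f^*$ be the Gaussian process (2), and fix $\delta\in(0,1]$. Define
$$\mathrm{App}^*_\delta(m)=\inf_{U,\,g}\|f^*-g\|^2_{L_2(\tau)} .$$
Here $U\subset\mathbb S$ has at most $m$ points at pairwise distances at least $\delta$, and $g$ is constant on each Voronoi cell of $U$. Both may depend on $f^*$.

**Theorem 4.** Let $k\ge2$. If $d^{1-1/k}\ll\log m\ll d^{1-1/(k+1)}$, then $\mathbb E\,\mathrm{App}^*_\delta(m)\to\bar w_k$.

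With the same number of cells, label-free constant fits have error at least $\bar w_0-o(1)$. So the label-free hypothesis in Theorem 2 is needed even for Voronoi cells.

## 6 Conclusion

In high dimension, the error of label-free partitioning is determined by two numbers. The cell size fixes a local degree $\ell$, and the number of cells fixes the success probability $m^{-2/d}$ of a binomial law. Three cases remain open: the windows $N\asymp d^\ell$ in Theorem 3, and the lower bound of Theorem 4 for centers that are not separated or for fits that are not constant.

## 7 Appendix

### 7.1 Definitions and Standard Facts

**Caps.** For $d\ge3$, $0\le a<1$ and an absolute constant $c_0>0$,
$$c_0\,d^{-1/2}(1-a^2)^{(d-1)/2}\le\tau\{u:\langle u,x\rangle\ge a\}\le\tfrac12(1-a^2)^{(d-1)/2}. \tag{4}$$
These bounds compare the cap with its base disc and with the hemisphere over that disc.

**Trace formula.** Let $T$ be the integral operator on $L_2(\nu)$ with kernel $\mathbb Ef^*(x)f^*(x')$. For any orthogonal projection $P$,
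$$\mathbb E\|(I-P)f^*\|^2_{L_2(\nu)}=\mathrm{Tr}\,[T(I-P)]. \tag{5}$$

**Expansion about a direction.** Given $u\in\mathbb S$, write $x=\alpha u+z$ with $z\perp u$, and likewise $x'=\alpha'u+z'$. Then $|z|^2=1-\alpha^2$, and
$$K_w(x,x')=\sum_k\sum_{j\le k}w_k\binom kj(\alpha\alpha')^{k-j}\langle z,z'\rangle^j. \tag{6}$$
Every term of (6) is a positive semidefinite kernel.

### 7.2 Proof of Lemma 1

For every distribution $\pi$ on the unit ball, $e^{-2t}\le Z\le1$ on $\mathbb S$. Hence $\pi\mapsto\int\log Z\,d\nu$ is weakly continuous on a compact set. Let $\pi$ be a maximizer.

Differentiating along $(1-s)\pi+s\delta_c$ at $s=0$ gives
$$I(c):=\int\frac{\phi_c}{Z}\,d\nu\le1$$
for every $c$ in the ball. Projecting a point $c\in\mathbb R^d$ onto the ball can only increase $\phi_c$ on $\mathbb S$. So $I\le1$ on all of $\mathbb R^d$.

The definition of $Z$ gives $\int\nu_c\,\pi(dc)=\nu$, and in particular $\int I\,d\pi=1$. Thus $I(c)=1$ for $\pi$-almost every $c$. Finally,
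$$\phi_{c+\theta/t}(x)=\phi_c(x)\,e^{\langle\theta,x-c\rangle-|\theta|^2/(2t)},$$
so the inequality $I(c+\theta/t)\le1$ is exactly (3). ∎

### 7.3 Proof of Lemma 2

Apply Lemma 1 to $\mathcal P(\cdot\mid C_i)$ for each cell of positive mass, obtaining $\pi_i$ and $\nu_{i,c}$. Let $u(c)=c/|c|$, with $u(0)$ an arbitrary unit vector. Put $p=\ell+1$.

**Bound on one component.** Fix $i$ and $c$ for which (3) holds, and expand about $u=u(c)$. Let $H$ be the sum of the terms of (6) with $\ell<j\le k\le q$. Then $K_w-H$ is positive semidefinite, and
$$H(x,x)\ge\psi_\ell(|z|^2)-\bar w_q .$$

Let $b=|\langle z,z'\rangle|$. Cauchy–Schwarz gives $|\alpha\alpha'|\le1-b$. Therefore
$$|H(x,x')|\le\sum_{k\le q}w_k\,\mathbb P(\mathrm{Bin}(k,b)\ge p)\le\frac{(qb)^p}{p!}.$$
Since $z'$ is orthogonal to $u$ and to $c$, we have $\langle z,z'\rangle=\langle x-c,z'\rangle$, with $|z'|\le1$. For fixed $x'$, (3) gives $\nu_{i,c}(b>y)\le2e^{-ty^2/2}$, and hence $\int b^{2p}\,\nu_{i,c}(dx)\le2\,p!\,(2/t)^p$. So the operator $T_H$ with kernel $H$ on $L_2(\nu_{i,c})$ satisfies
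$$\|T_H\|_{\mathrm{HS}}^2\le2(2q^2/t)^p .$$

The density of $\nu_{i,c}$ with respect to $\mathcal P(\cdot\mid C_i)$ is bounded, so $V_i\subset L_2(\nu_{i,c})$. Let $P$ be the projection onto $V_i$ in this space. We have $\mathrm{Tr}[T_HP]\le\sqrt{\dim V_i}\,\|T_H\|_{\mathrm{HS}}$. By (5),
$$\begin{aligned}\mathbb E\inf_{g\in V_i}\|f^*-g\|^2_{L_2(\nu_{i,c})}&\ge\mathrm{Tr}[T_H(I-P)]\\&\ge\int\psi_\ell\big(1-\langle x,u(c)\rangle^2\big)\,d\nu_{i,c}-\bar w_q-\sqrt{2\dim V_i\,(2q^2/t)^p}.\end{aligned}$$

**Summing the components.** Allowing a different $g$ on each component can only lower the error. Integrate the last bound against $p_i\pi_i(dc)$, sum over $i$, and use $\sum_ip_i\sqrt{\dim V_i}\le\sqrt{N(V)}$. This gives
$$\mathsf A(V)\ge\mathbb E\,\psi_\ell\big(1-\langle x,u(c)\rangle^2\big)-\bar w_q-\sqrt{2N(V)(2q^2/t)^p}. \tag{7}$$
In this expectation $x\sim\mathcal P$. Given $x\in C_i$, the point $c$ has law $\phi_c(x)\pi_i(dc)/Z_i(x)$, where $Z_i=\int\phi_c\,\pi_i(dc)$.

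**Passing to finitely many directions.** Draw $M=\lceil e^{3t}\rceil$ independent points from each $\pi_i$, and let $U$ be the set of all their directions. Given $x\in C_i$, scan the $i$th list and accept each point $c$ with probability $\phi_c(x)$.

The first accepted point has exactly the conditional law above. No point is accepted with probability at most $(1-e^{-2t})^M\le e^{-t}$. Since $\psi_\ell$ is nondecreasing and takes values in $[0,1]$,
$$Q_\ell(mM)\le\mathbb E\,\psi_\ell(r_U(x))\le\mathbb E\,\psi_\ell\big(1-\langle x,u(c)\rangle^2\big)+e^{-t}.$$
Together with (7), this proves the lemma. ∎

### 7.4 Proof of Lemma 3

By (5), we may take $f^*$ to be (2). On $C_i$, write $x=\alpha u_i+z$. Then $r(x)=|z|^2$ and $|x-c_i|^2-r(x)=(\alpha-a_i)^2$.

Let $E_{kj}(z)$ be the sum of the $\binom kj$ tensor products having $j$ factors $z$ and $k-j$ factors $u_i$. These products are mutually orthogonal, so
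$$x^{\otimes k}=\sum_j\alpha^{k-j}E_{kj}(z),\qquad|E_{kj}(z)|^2=\binom kj|z|^{2j}.$$
The function
$$g(x)=\sum_{k\le q}\sqrt{w_k}\sum_{j\le\min(k,\ell)}a_i^{k-j}\langle W_k,E_{kj}(z)\rangle$$
is a polynomial of degree at most $\ell$.

The expectation $\mathbb E(f^*(x)-g(x))^2$ splits into three parts:

- The degrees $k>q$ contribute $\bar w_q$.
- The terms with $\ell<j\le k\le q$ contribute at most $\psi_\ell(|z|^2)$.
- The remaining terms contribute
$$\sum_{k\le q}w_k\sum_{j\le\min(k,\ell)}\binom kj|z|^{2j}(\alpha^{k-j}-a_i^{k-j})^2\le q^22^q(\alpha-a_i)^2 .$$

Integrating over $x$ finishes the proof. ∎

### 7.5 Proof of Lemma 4

Add an independent test pair $(x_{n+1},y_{n+1})$ from the same target. Given the covariates, $\hat f_C(x_{n+1})$ is the best linear predictor of $f^*(x_{n+1})$ from the training responses in its cell. Its error is at most $1$, so we may assume $\dim V\le n+1$. It suffices to exhibit one such linear predictor that obeys the bound.

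Fix representatives for a basis of $V$. Let $P$ project $\mathbb R^{n+1}$ onto $\{(g(x_j))_{j\le n+1}:g\in V\}$. This matrix is block diagonal by cells. Put $\tilde y_j=\sum_{l\ne j}P_{jl}y_l$, so that
$$y-\tilde y=(I-P)y+\mathrm{diag}(P)\,y .$$

Write $A=\mathbb E\,\mathrm{App}(V)\le1$. Comparing $Py$ with the values of the $L_2(\mathcal P)$ projection of $f^*$ onto $V$ gives
$$\mathbb E|(I-P)y|^2\le(n+1)(A+\sigma^2).$$
Since $P$ depends only on the covariates and $\sum_jP_{jj}^2\le\mathrm{Tr}\,P\le\dim V$, we also have
$$\mathbb E|\mathrm{diag}(P)y|^2\le(1+\sigma^2)\dim V .$$

By exchangeability and the triangle inequality,
$$\mathbb E(y_{n+1}-\tilde y_{n+1})^2\le\Big(\sqrt{A+\sigma^2}+\sqrt{\tfrac{(1+\sigma^2)\dim V}{n+1}}\Big)^2\le A+\sigma^2+3(1+\sigma^2)\sqrt{\tfrac{\dim V}{n+1}} .$$
Subtracting the variance of the independent test noise proves the lemma. ∎

### 7.6 Proof of Theorem 1

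Choose $q$ with $\bar w_q\le\varepsilon/6$. Take $t=C'N^{1/(\ell+1)}$, with $C'$ so large that the last two terms in Lemma 2 sum to at most $\varepsilon/3$. We obtain a set $U$ with $|U|\le m\lceil e^{3t}\rceil$ and
$$\int\psi_\ell(r_U)\,d\mathcal P\le\mathsf A(V)+\varepsilon/2 .$$

Use the Voronoi partition of the centers $ju/J$, for $u\in U$ and integers $|j|\le J$. Each center lies on the line through a point of $U$. In the notation of Lemma 3,
$$r_U(x)\le r(x)\le|x-c(x)|^2\le r_U(x)+J^{-2}.$$
By uniform continuity of $\psi_\ell$, a large $J=J(w,\ell,\varepsilon)$ gives $\mathsf A(V')\le\int\psi_\ell(r_U)\,d\mathcal P+\varepsilon/2$. The number of cells is at most $(2J+1)m\lceil e^{3t}\rceil$. ∎

### 7.7 Proof of Theorems 2 and 3

**Reduction of Assumption B.** Let $O$ be an independent Haar orthogonal matrix. For a label-free scheme, replacing $f^*$ by $f^*\circ O$ leaves $\mathbb E\,\mathrm{App}(V)$ unchanged. By Schur orthogonality and the addition formula, $f^*\circ O$ has second-moment kernel
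$$\tilde K_w(x,x')=\sum_kw_k\,G_k(\langle x,x'\rangle).$$
Here $G_k$ is the Gegenbauer polynomial normalized by $G_k(1)=1$. Each $G_k$ defines a positive operator of trace one on $L_2(\tau)$. The recurrence
$$sG_j(s)=\tfrac{j+d-2}{2j+d-2}\,G_{j+1}(s)+\tfrac{j}{2j+d-2}\,G_{j-1}(s)$$
shows that $s^k$ is a convex combination of $G_0,\dots,G_k$ whose weight on $G_k$ tends to $1$. By dominated convergence, the operators of $K_w$ and $\tilde K_w$ differ by $o(1)$ in trace norm. So (5) gives, under either assumption and uniformly over label-free schemes,
$$\mathbb E\,\mathrm{App}(V)=\mathbb E\,\mathsf A(V)+o(1). \tag{8}$$

**Theorem 2(a).** By (4) and a union bound,
$$\tau\{r_U\le r\}\le|U|\,r^{(d-1)/2}\qquad(0<r<1). \tag{9}$$
Consequently, $\liminf Q_\ell(m')\ge\psi_\ell(e^{-2R})$ whenever $(\log m')/d\to R$.

Choose $t\to\infty$ with $t\ll d$ and $\mathbb EN(V)\ll t^{\ell+1}$. Lemma 2, Jensen's inequality and (8) give
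$$\liminf\mathbb E\,\mathrm{App}(V)\ge\psi_\ell(e^{-2R})-\bar w_q .$$
Now let $q\to\infty$.

**Theorem 2(b).** By (9), for every $\varepsilon>0$ we have
$$|x-c(x)|^2\ge r(x)\ge e^{-2R}-\varepsilon$$
with probability tending to one. Thus the k-means cost cannot have a limit below $e^{-2R}$.

If the cost tends to $e^{-2R}$, the same inequalities force $r(x)\to e^{-2R}$ in probability and $\mathbb E(|x-c(x)|^2-r(x))\to0$. Lemma 3 and (8), with $q\to\infty$ at the end, give the upper limit $\psi_\ell(e^{-2R})$. Part (a) gives the lower limit.

For independent uniform points $u_1,\dots,u_m$, both sides of (4) together show that $\max_i\langle x,u_i\rangle\to a:=\sqrt{1-e^{-2R}}$ in probability. Their Voronoi cells, with centers $au_i$, therefore have limiting cost $1-a^2=e^{-2R}$.

**Theorem 3.** For the lower bound, merge all cells without samples. At most $n+1$ cells remain, so (1) and Theorem 2(a) apply.

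For the upper bound, take the Voronoi cells of $m_0=\lceil n/N\rceil$ uniform points, independent of each other and of the data. Cut each cell along latitudes about its own center into the fewest equal pieces of mass at most $1/m_0$. The resulting partition has a rotation-invariant law and at most $2m_0$ cells. It satisfies
$$\mathbb E\sum_ip_in_i=n\,\mathbb E\sum_ip_i^2\le N .$$

Since $(\log m_0)/d\to R$ and the pieces can keep their old centers, Theorem 2(b) applies to its degree-$\ell$ scheme. Moreover, $\dim V\le4nD_\ell/N\ll n$. Under Assumption A, Lemma 4 with $K_*=K_w$ finishes the proof.

Under Assumption B, apply Lemma 4 to $f^*\circ O$, with $K_*=\tilde K_w$. This kernel and the law of the partition are rotation invariant. So the estimator has the same expected error for $f^*$ as for $f^*\circ O$. ∎

### 7.8 Proof of Theorem 4: Lower Bound

Write $L=\log m$. Let $\Pi_U$ be the projection onto the functions constant on the Voronoi cells of $U$. We show that, for each fixed $j>k$,
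$$\mathbb E\sup_U\|\Pi_Uf_j\|^2\to0, \tag{10}$$
where the supremum is over the admissible sets $U$.

Represent $x$ as $\xi/|\xi|$ with $\xi\sim\mathcal N(0,I_d)$, and take norms and inner products of functions under the law of $\xi$. Choose $\beta$ with $L\ll\beta^2\ll d^{1-1/(k+1)}$.

**Smoothing the partition.** Suppose that $g$ takes the value $g_u\in[-B,B]$ on the cell of $u$. Define
$$\omega_u(\xi)=\frac{e^{\beta\langle u,\xi\rangle}}{\sum_{v\in U}e^{\beta\langle v,\xi\rangle}},\qquad g_\beta=\sum_ug_u\omega_u,\qquad F=\frac1\beta\log\sum_ue^{\beta\langle u,\xi\rangle}.$$
By separation,
$$\Delta F=\frac\beta2\sum_{u,v}\omega_u\omega_v|u-v|^2\ge\frac{\beta\delta^2}2\Big(1-\max_u\omega_u\Big).$$
Gaussian integration by parts gives
$$\mathbb E_\xi\Delta F=\mathbb E_\xi\langle\nabla F,\xi\rangle\le\mathbb E_\xi\max_u\langle u,\xi\rangle\le\sqrt{2L}.$$
The largest weight belongs to the nearest center. Hence
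$$\|g-g_\beta\|^2\le4B^2\,\mathbb E_\xi\Big(1-\max_u\omega_u\Big)\le\frac{8B^2\sqrt{2L}}{\beta\delta^2}\to0. \tag{11}$$

**Correlation with the smoothed function.** Let $\mathrm{He}_j(\xi)$ be the Hermite tensor, so that $\mathbb E_\xi[g_\beta\,\mathrm{He}_j]=\mathbb E_\xi\nabla^jg_\beta$. It equals $\xi^{\otimes j}$ plus a bounded number of terms of the form $\pm I^{\otimes i}\otimes\xi^{\otimes(j-2i)}$ with $i\ge1$, up to permutation of the indices. Such a term has norm $d^{i/2}|\xi|^{j-2i}$. So the function $\tilde f_j=d^{-j/2}\langle W_j,\mathrm{He}_j\rangle$ satisfies
$$\mathbb E\|f_j-\tilde f_j\|^2=\mathbb E_\xi\big|x^{\otimes j}-d^{-j/2}\mathrm{He}_j(\xi)\big|^2\to0. \tag{12}$$

Next, $\nabla\omega_u=\beta\omega_u\sum_v\omega_v(u-v)$. By induction, $\nabla^jg_\beta$ is a linear combination of tensor products of unit vectors, with absolute coefficients summing to at most $C_jB\beta^j$. Thus
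$$|\langle\tilde f_j,g_\beta\rangle|\le C_jB\beta^jd^{-j/2}\|W_j\|_{\mathrm{op}}, \tag{13}$$
where $\|W_j\|_{\mathrm{op}}=\sup_{v_1,\dots,v_j\in\mathbb S}\langle W_j,v_1\otimes\dots\otimes v_j\rangle$. A tensor with independent standard normal entries satisfies $\mathbb E\|W_j\|_{\mathrm{op}}\le C'_j\sqrt d$ [21]. Since $\beta^2\ll d^{1-1/j}$, the right side of (13) has expectation $o(1)$.

**Overall bound.** The bounds (11)–(13) do not depend on $U$ or $g$. So for each fixed $B$,
$$\mathbb E\sup_{U,\ |g|\le B}|\langle f_j,g\rangle|\to0 .$$
Let $f_j^B$ be $f_j$ clipped to $[-B,B]$. Then
$$\|\Pi_Uf_j\|^2\le\langle f_j,\Pi_Uf_j^B\rangle+\|f_j\|\,\|f_j-f_j^B\| .$$
The function $\Pi_Uf_j^B$ is one of the $g$ considered above. Each $f_j(x)$ is standard normal, so the expectation of the last term tends to zero as $B\to\infty$, uniformly in $d$. This proves (10).

Finally, split (2) into the degrees $j\le k$, $k<j\le q$ and $j>q$. The triangle inequality and (10) give
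$$\limsup\Big(\mathbb E\sup_U\|\Pi_Uf^*\|^2\Big)^{1/2}\le\sqrt{1-\bar w_k}+\sqrt{\bar w_q}.$$
Let $q\to\infty$. Since $\mathrm{App}^*_\delta(m)=\|f^*\|^2-\sup_U\|\Pi_Uf^*\|^2$, we get $\liminf\mathbb E\,\mathrm{App}^*_\delta(m)\ge\bar w_k$. ∎

### 7.9 Proof of Theorem 4: Upper Bound

We draw centers of finitely many types, with target-dependent intensities. The type of the center nearest to $x$ will approximate
$$S(x)=\sum_{j\le k}\sqrt{w_j}\,f_j(x).$$

Set $M=\sqrt m$ and $\rho=\sqrt{L/d}$, so that $\rho\to0$ and $d\rho^{2k}\to\infty$. Define
$$h(u)=\sum_{j\le k}\sqrt{w_j}\,\rho^{-j}f_j(u),\qquad\chi(s)=\sum_{j\le k}w_js^j .$$
These Gaussian processes satisfy
$$\mathbb E\,h(u)h(u')=\chi\Big(\frac{\langle u,u'\rangle}{\rho^2}\Big),\qquad\mathbb E\,h(u)S(x)=\chi\Big(\frac{\langle u,x\rangle}{\rho}\Big),\qquad\mathbb E\,S(x)^2=\chi(1).$$
For a centered Gaussian variable $Y$, write $\mathcal E(Y)=e^{Y-\mathbb EY^2/2}$. Then $\mathbb E\,\mathcal E(Y)=1$, and $\mathbb E\,\mathcal E(Y)\mathcal E(Y')=e^{\mathbb EYY'}$ for jointly Gaussian $Y,Y'$.

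**Averages over caps.** Fix $x\in\mathbb S$, $a\in\mathbb R$ and $s>0$. Let $\Gamma_s$ be the cap about $x$ of mass $s/M$. We claim that
$$\mathbb E\Big|\frac1{\tau(\Gamma_s)}\int_{\Gamma_s}\mathcal E(ah(u))\,\tau(du)-\mathcal E(aS(x))\Big|\to0. \tag{14}$$

Since $\log d\ll L\ll d$, (4) gives, for each fixed $b>0$,
$$\log\tau\{u:\langle u,x\rangle\ge b\rho\}=-(1+o(1))\,b^2L/2 .$$
So a fraction $1-o(1)$ of $\Gamma_s$ lies in a band on which $\langle u,x\rangle/\rho\to1$ uniformly. Because $\mathcal E$ is positive with mean one, replacing the cap by this band changes the average by $o(1)$ in $L_1$.

Let $u,u'$ be independent and uniform on the band. With the band in place of the cap, the mean square of the difference in (14) is
$$\mathbb E_{u,u'}\,e^{a^2\chi(\langle u,u'\rangle/\rho^2)}-2\,\mathbb E_u\,e^{a^2\chi(\langle u,x\rangle/\rho)}+e^{a^2\chi(1)}. \tag{15}$$
The second expectation tends to $e^{a^2\chi(1)}$.

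For the first, let $\zeta$ be the inner product of the normalized components of $u$ and $u'$ orthogonal to $x$. It is distributed as a coordinate of a uniform unit vector in $\mathbb R^{d-1}$, so (4) gives $\mathbb Ee^{d\zeta^2/4}=O(1)$. Also,
$$\big|\langle u,u'\rangle/\rho^2-1\big|\le o(1)+|\zeta|/\rho^2 .$$
The right side tends to zero in probability, since $d\rho^4\ge d\rho^{2k}\to\infty$. As $k\ge2$ and $|\zeta|\le1$,
$$\big|\chi(\langle u,u'\rangle/\rho^2)\big|\le C_k\big(1+\zeta^2\rho^{-2k}\big)=C_k+o(1)\,d\zeta^2 .$$
This gives uniform integrability, so the first expectation also tends to $e^{a^2\chi(1)}$. Hence (15) tends to zero, which proves (14).

**The centers.** Fix $\varepsilon>0$. Choose a finite set $\mathcal Y\subset\mathbb R$ with $\mathbb E\min_{y\in\mathcal Y}(y-S(x))^2<\varepsilon$. For $A>0$, put
$$P_A(y\mid v)=\frac{e^{-A(y-v)^2/2}}{\sum_{y'\in\mathcal Y}e^{-A(y'-v)^2/2}} .$$
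By dominated convergence, we can fix $A$ so large that
$$\mathbb E\sum_yP_A(y\mid S(x))\,(y-S(x))^2<\varepsilon .$$
Neither choice depends on $d$, because $S(x)\sim\mathcal N(0,\chi(1))$.

Given the tensors $W_j$, draw independent Poisson processes on $\mathbb S$, one for each type $y\in\mathcal Y$. The process of type $y$ has intensity
$$M\,b_y\,\mathcal E(Ay\,h(u))\,\tau(du),\qquad b_y=\exp\big(A^2y^2\chi(1)/2-Ay^2/2\big).$$
Let $U$ be their union. Let $g(x)$ be the type of the point of $U$ nearest to $x$, with $g=0$ if $U$ is empty.

By (14), the conditional mean number of points of type $y$ in $\Gamma_s$ is $s\Lambda_y+o_P(1)$, where
$$\Lambda_y=e^{AyS(x)-Ay^2/2}.$$
Let $T_y$ be the least $s$ for which $\Gamma_s$ contains a point of type $y$. The $T_y$ are conditionally independent, with
$$\mathbb P(T_y>s\mid W)=e^{-s\Lambda_y}+o_P(1).$$
So $(S(x),(T_y)_y)$ converges in law. In the limit, given $S(x)$, the $T_y$ are independent exponentials of rates $\Lambda_y$. The smallest is $T_y$ with probability $\Lambda_y/\sum_{y'}\Lambda_{y'}=P_A(y\mid S(x))$.

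The function $g$ is bounded, and none of these laws depends on $x$. It follows that $\limsup\mathbb E\|g-S\|^2\le\varepsilon$, and hence
$$\limsup\mathbb E\|f^*-g\|^2\le\big(\sqrt{\bar w_k}+\sqrt\varepsilon\big)^2 .$$

**Admissibility.** The set $U$ is nonempty with probability tending to one, by the convergence above. Since $\mathbb E|U|=M\sum_yb_y=O(\sqrt m)$, we also have $\mathbb P(|U|>m)\to0$.

Two points of $\mathbb S$ are at distance less than $1$ exactly when their inner product exceeds $1/2$. We have $|\mathbb E\,h(u)h(u')|\le\rho^{-2k}$. By (4), the expected number of such pairs in $U$ is at most
$$CM^2\exp(C\rho^{-2k})\,(3/4)^{(d-1)/2},$$
with $C$ independent of $d$. This tends to zero, because $\log M\ll d$ and $\rho^{-2k}\ll d$.

Thus $U$ is admissible with probability $1-o(1)$. On the remaining event, $\mathrm{App}^*_\delta(m)\le\|f^*\|^2$. That event contributes $o(1)$ to the expectation, since $\mathbb E\|f^*\|^4\le3$. Letting $\varepsilon\to0$ gives $\limsup\mathbb E\,\mathrm{App}^*_\delta(m)\le\bar w_k$. ∎
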